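\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumerate,a4wide}
\usepackage[bookmarks=false]{hyperref}

\newcommand{\DD}{\mathcal D}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\XX}{\mathcal X}
\newcommand{\YY}{\mathcal Y}
\newcommand{\HH}{\mathcal H}
\newcommand{\NN}{\mathcal N}
\newcommand{\PP}{\mathcal P}
\newcommand{\Ez}{\mathcal E_{\mathbf z}}
\newcommand{\la}{\lambda}
\newcommand{\ve}{\varepsilon}
\newcommand{\fz}{f_{\mathbf z,\la}}
\newcommand{\fp}{f_\rho}
\newcommand{\tp}{T_\mu}
\newcommand{\tx}{T_{\mathbf x}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[1]{\langle#1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
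\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of convergence rates for\\ $\ell^1$-regularized statistical inverse learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Abhishake, Bubba, Helin and Ratti on $\ell^1$-regularized least squares for nonlinear inverse problems with random design. It asserts that the reconstruction error decays like $n^{-r/(1+b-br)}$ and that this rate is minimax optimal. Here $r$ is the exponent of a variational source condition and $b$ that of the effective dimension.

We prove the rate from one application of Bernstein's inequality and a convexity argument. No separate a priori bound on the estimator is needed, which also closes a gap in the original proof.

The theorem cannot be proved in full as printed, because parts of it are false. For $r<1/2$ our argument gives the faster rate $n^{-r/(1+b-2br)}$, which refutes the asserted lower bound. The faster rate is sharp under the assumptions of the upper bound. Three side conditions of the upper bound also need correction, and we give a counterexample for each.
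\end{abstract}

\section{Introduction}
In sparse statistical inverse learning, a sequence $\fp\in\ell^1$ is to be recovered from independent observations
\[
y_i=A(\fp)(x_i)+\ve_i,\qquad i=1,\dots,n,
\]
where $A$ is a possibly nonlinear map from $\DD\subset\ell^1$ into a reproducing kernel Hilbert space $\HH$. Abhishake, Bubba, Helin and Ratti~\cite{ABHR} study the minimizer $\fz$ over $\DD$ of
\[
J_\la(f)=\frac1n\sum_{i=1}^n\norm{A(f)(x_i)-y_i}_\YY^2+\la\norm f_1 .
\]
They assume a variational source condition with index function $\phi$ and an effective dimension $\NN(\la)\lesssim\la^{-b}$.

Their main result has two halves. The upper bound \cite[Theorem 4.3]{ABHR} states that if $\la\le1$ and $\NN(\la)\le n\la$, then with probability $1-\eta$
\begin{equation}\label{eq:U}
\max\big\{\norm{A(\fz)-A(\fp)}_\mu^2,\ 2\la\norm{\fz-\fp}_1\big\}
\le\Big(\Phi(\la)+C\frac{\la^{-b}}n\Big)\log^2\frac4\eta ,
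\end{equation}
where
\[
\Phi(\la):=\sup_{t\ge0}\big(4\la\phi(t)-t\big)=4\la(-\phi)^*\Big(-\frac1{4\la}\Big).
\]
For $\phi(t)=t^r$ and $\la_*=n^{-(1-r)/(1+b-br)}$ this leads to the rate $n^{-r/(1+b-br)}$ in $\ell^1$, and to rates in interpolation norms \cite[Corollaries 4.5--4.7]{ABHR}. The lower bound \cite[Theorem 5.4, Corollary 5.8]{ABHR} states that no estimator is faster when $r<1/2$.

\medskip
Our contributions are the following.
\begin{enumerate}[(i)]
\item We give a short proof of the upper bound (Lemma~\ref{lem:dev} and Theorem~\ref{thm:main}). It yields the rates of~\cite{ABHR} for all $r,b\in(0,1)$, all moments and all norm indices $p\in[1,2]$ (Corollary~\ref{cor:rates}).
\item The same proof gives the rate $n^{-r/(1+b-2br)}$, so the lower bound of~\cite{ABHR} is false (Corollary~\ref{cor:false}). Theorem~\ref{thm:lower} provides a lower bound that matches the new rate.
\item We extend the $\ell^1$ bound in~\eqref{eq:U} to every confidence level, which the original proof does not reach (Theorem~\ref{thm:all}).
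\item We show that the upper bound needs three corrections (Section~\ref{sec:examples}). The prediction bound in~\eqref{eq:U} can fail for exponentially small $\eta$, the condition $\NN(\la)\le n\la$ needs a constant, and the norm indices $p<1$ must be excluded.
\end{enumerate}

\subsection{Comparison with Existing Results}

\paragraph{The Original Proof.}
The only earlier proof of~\eqref{eq:U} that we know is the one in~\cite{ABHR}. It imports three concentration estimates from Rastogi, Blanchard and Math\'e~\cite{RBM}. Two of them control noise and sampling separately and lead to a remainder that is cubic in $\norm{\fz-\fp}_1$. The third gives an a priori bound on this error \cite[Proposition B.1]{ABHR}, under the hypothesis
\begin{equation}\label{eq:tacit}
8L_A\kappa(M+\Sigma)\log(4/\eta)\le\la\sqrt n .
\end{equation}
A condition of this type is explicit in~\cite{RBM}, but it is missing from the statement of \cite[Theorem 4.3]{ABHR}. It fails at $\la_*$ for large $n$ whenever $(1-r)(2-b)>1$.

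We treat noise and sampling as a single average and replace the a priori bound by convexity. The cubic remainder and condition~\eqref{eq:tacit} then do not arise. No result of~\cite{ABHR} is used.

\paragraph{Origin of the Tools.}
Applying Bernstein's inequality after weighting by a resolvent goes back to Caponnetto and De Vito~\cite{CDV}. The passage from a variational source condition to the conjugate of $-\phi$ is standard, see Grasmair~\cite{Gra} and Werner and Hohage~\cite{WH}. Localization by convexity is a device from van de Geer's analysis of the Lasso~\cite{vdG}. Since $J_\la$ need not be convex, we apply it in $\HH$ to a convex minorant. Our free resolvent parameter plays the role of the interpolation inequalities in the white noise analyses~\cite{WSH,HM}. The interpolation norms are those of Miller and Hohage~\cite{MH}.

\paragraph{General Convex Penalties.}
Bubba, Burger, Helin and Ratti~\cite{BBHR} and Joseph and Rajan~\cite{JR} treat linear operators with convex penalties under random design. Their bounds rest on other source conditions and are mainly stated in Bregman distances.

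\paragraph{Organization.}
Section~\ref{sec:setting} lists the assumptions and Section~\ref{sec:upper} proves the upper bounds. Section~\ref{sec:lower} deals with optimality, and Section~\ref{sec:examples} contains the counterexamples. The appendix is needed only for Theorem~\ref{thm:all}.

\paragraph{Notations.}
We write $\norm\cdot_1$ for the norm of $\ell^1$, $e_j$ for its unit vectors, and $\norm\cdot_\mu$ for the norm of $L^2(\XX,\mu;\YY)$. Throughout, $\eta\in(0,1)$ and $u:=\log(4/\eta)>1$. Constants $c,C>0$ depend only on the constants in the assumptions in force and on a number $R\ge\norm{\fp}_1$.

\section{Problem Setting and Main Assumptions}\label{sec:setting}

\subsection{General Framework}
Let $\XX\subset\RR^d$, let $\YY$ be a separable Hilbert space, and let $\HH$ be a separable reproducing kernel Hilbert space of functions $\XX\to\YY$, with $g(x)=K_x^*g$. The pairs $(x_i,y_i)$ are independent with law $\rho$, whose first marginal is $\mu$. Put
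\[
\tp=\int K_xK_x^*\,\mu(dx),\qquad \NN(\tau)=\tr\big((\tp+\tau)^{-1}\tp\big),
\]
so that $\norm g_\mu^2=\inner{g,\tp g}_\HH$.

We let $\fz$ be any measurable estimator in $\DD$ with $J_\la(\fz)\le\inf_\DD J_\la+1/n$. This includes exact minimizers. Such an estimator exists whenever $A$ is continuous: take the first admissible term of a fixed dense sequence in $\DD$.

\subsection{Assumptions}
The assumptions and their numbering are those of~\cite{ABHR}.

\begin{assumption}[True solution]\label{a1}
There is $\fp\in\DD$ such that $\ve=y-A(\fp)(x)$ satisfies $\EE[\ve\mid x]=0$.
\end{assumption}

\begin{assumption}[Noise]\label{a2}
Almost surely, $\EE\big[e^{\norm\ve/M}-\norm\ve/M-1\mid x\big]\le\Sigma^2/(2M^2)$.
\end{assumption}

Expanding the exponential gives
\begin{equation}\label{eq:mom}
\EE\big[\norm\ve^k\mid x\big]\le\tfrac12k!\,(M+\Sigma)^k,\qquad k\ge2 .
\end{equation}

\begin{assumption}[Kernel]\label{a3}
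The kernel is measurable and $\sup_x\norm{K_x}_{HS}\le\kappa$.
\end{assumption}

\begin{assumption}[Lipschitz continuity]\label{a4}
The set $\DD$ has nonempty interior, $A$ is injective, and $\norm{A(f)-A(f')}_\HH\le L_A\norm{f-f'}_1$ on $\DD$. Without loss of generality, $L_A\ge1$.
\end{assumption}

\begin{assumption}[Variational source condition]\label{a5}
For a concave nondecreasing $\phi$ with $\phi(0)=0$ and all $f\in\DD$,
\[
\Gamma(f):=\norm{f-\fp}_1+\norm{\fp}_1-\norm f_1\le\phi\big(\norm{A(f)-A(\fp)}_\mu^2\big).
\]
\end{assumption}

For positive weights $w_j\to0$, the interpolation norms are given by $\norm f_{(p)}^p=\sum_jw_j^{2p-2}|f_j|^p$. In particular $\norm\cdot_{(1)}=\norm\cdot_1$.

\begin{assumption}[Weighted bi-Lipschitz property]\label{a6}
The set $\DD$ is closed for $\norm\cdot_{(2)}$, and $L^{-1}\norm{f-f'}_{(2)}\le\norm{A(f)-A(f')}_\mu\le L\norm{f-f'}_{(2)}$ on $\DD$.
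\end{assumption}

\begin{assumption}[Spectral decay]\label{a7}
For some $b\in(0,1)$ and all $\tau>0$, $\NN(\tau)\le C_\beta\tau^{-b}$.
\end{assumption}

\subsection{Class of Probability Measures}
Fix $K$, $A$ and the constants above. The class $\PP_{r,b}$ consists of all $\rho$ that satisfy Assumptions~\ref{a1}--\ref{a5} and~\ref{a7} with $\phi(t)=t^r$. In~\cite{ABHR} it is defined once with and once without Assumption~\ref{a6}. Our upper bounds hold for both versions. For $p>1$ we always include Assumption~\ref{a6}, with fixed weights.

\section{Upper Convergence Rates}\label{sec:upper}

\subsection{The Main Estimate}
Set
\[
h=A(\fz)-A(\fp),\qquad \Delta=\norm{\fz-\fp}_1,\qquad
\Ez(g)=\frac1n\sum_{i=1}^n\Big(\norm{g(x_i)}^2-2\inner{g(x_i),\ve_i}\Big).
\]
The function $\Ez$ is convex on $\HH$, and $\norm h_\HH\le L_A\Delta$. The inequality $J_\la(\fz)\le J_\la(\fp)+1/n$ reads $\Ez(h)+\la\Delta\le\la\Gamma(\fz)+1/n$. Since $\Gamma\le2R$ by the triangle inequality, Assumption~\ref{a5} gives
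\begin{equation}\label{eq:basic}
\Ez(h)+\la\Delta\le\la\min\big\{2R,\ \phi(\norm h_\mu^2)\big\}+\frac1n .
\end{equation}

It remains to bound $\Ez$ from below. The one external tool is Bernstein's inequality in Hilbert space, on which the estimates used in~\cite{ABHR} also rest.

\begin{proposition}[{\cite{PS}, \cite[Proposition 2]{CDV}}]\label{prop:bern}
Let $\zeta_1,\dots,\zeta_n$ be i.i.d.\ in a separable Hilbert space, with $\EE\norm{\zeta_1-\EE\zeta_1}^k\le\frac12k!\,\sigma^2H^{k-2}$ for all integers $k\ge2$. Then with probability at least $1-\eta$,
\[
\Big\|\frac1n\sum_i\zeta_i-\EE\zeta_1\Big\|\le2\Big(\frac Hn+\frac\sigma{\sqrt n}\Big)\log\frac2\eta .
\]
\end{proposition}

\begin{lemma}\label{lem:dev}
Let Assumptions~\ref{a1}--\ref{a3} hold and $\tau\ge1/n$. Put $G=\kappa+2(M+\Sigma)$ and $C_0=4G(1+\kappa)$. With probability at least $1-\eta/2$, all $g\in\HH$ satisfy
\[
\norm g_\mu^2-\Ez(g)\le C_0u\sqrt{\frac{1+\NN(\tau)}n}\,\big(1+\norm g_\HH\big)\big(\norm g_\mu+\sqrt\tau\norm g_\HH\big).
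\]
\end{lemma}

\begin{proof}
Define Hilbert--Schmidt operators $\zeta_i:\HH\oplus\RR\to\HH$ by
\[
\zeta_i(g,s)=(\tp+\tau)^{-1/2}K_{x_i}\big(g(x_i)-2s\ve_i\big),
\]
and let $W=\frac1n\sum_i\zeta_i-\EE\zeta_1$. By the reproducing property,
\[
\Ez(g)-\norm g_\mu^2=\big\langle(\tp+\tau)^{1/2}g,\ W(g,1)\big\rangle_\HH .
\]
We have $\norm{\zeta_i}_{HS}\le a(x_i)(\kappa+2\norm{\ve_i})$, where $a(x)=\norm{(\tp+\tau)^{-1/2}K_x}_{HS}$ satisfies $a\le\kappa/\sqrt\tau$ and $\EE a^2=\NN(\tau)$. By~\eqref{eq:mom} and Minkowski's inequality,
\[
\EE\norm{\zeta_1-\EE\zeta_1}_{HS}^k\le2^k\,\EE\norm{\zeta_1}_{HS}^k\le\tfrac12k!\,(2G)^k\NN(\tau)(\kappa/\sqrt\tau)^{k-2}.
\]
Proposition~\ref{prop:bern} gives $\norm W_{HS}\le4Gu\big(\kappa/(n\sqrt\tau)+\sqrt{\NN(\tau)/n}\big)$ with probability at least $1-\eta/2$. Now use $n\tau\ge1$ and the Cauchy--Schwarz inequality.
\end{proof}

Put $B=4L_A(R+1)$, $C_1=1+4L_A^2C_0^2(1+B)^2$ and
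\[
v(\tau)=C_1u^2\,\frac{1+\NN(\tau)}n .
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a1}--\ref{a5} hold. If $0<\la\le\tau$ and $\tau\,v(\tau)\le\la^2$, then with probability at least $1-\eta$,
\[
\norm{A(\fz)-A(\fp)}_\mu^2+2\la\norm{\fz-\fp}_1\le\Phi(\la)+6\,v(\tau).
\]
\end{theorem}

\begin{proof}
Write $v=v(\tau)$, so that $1/n\le v\le\la\le\tau$. On the event of Lemma~\ref{lem:dev}, every $g$ with $\norm g_\HH\le B$ satisfies
\begin{equation}\label{eq:low}
\Ez(g)\ge\norm g_\mu^2-\frac{\sqrt v}{2L_A}\big(\norm g_\mu+\sqrt\tau\norm g_\HH\big)
\ge\frac12\norm g_\mu^2-\frac\la{2L_A}\norm g_\HH-\frac v2 .
\end{equation}
The convex function $\Ez(g)+\la\norm g_\HH/L_A$ vanishes at $0$ and is at most $(2R+1)\la$ at $h$, by~\eqref{eq:basic}. By~\eqref{eq:low} it is at least $(2R+\frac32)\la$ on the sphere $\norm g_\HH=B$. So the segment from $0$ to $h$ misses this sphere, and~\eqref{eq:low} applies to $h$. Inserting it in~\eqref{eq:basic} gives
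\[
\tfrac12\norm h_\mu^2+\tfrac12\la\Delta\le\la\phi(\norm h_\mu^2)+\tfrac32v .
\]
Multiply by $4$ and subtract $\norm h_\mu^2$.
\end{proof}

Under Assumption~\ref{a7} we have $v(\tau)\le C_2u^2\tau^{-b}/n$ for $\tau\le1$, where $C_2=C_1(1+C_\beta)$. The choice $\tau=\la\le1$ therefore proves~\eqref{eq:U} whenever
\begin{equation}\label{eq:range}
C_2u^2\le n\la^{1+b}.
\end{equation}
By comparison, \eqref{eq:tacit} asks for $u^2\lesssim n\la^2$.

\subsection{Explicit Rates}
Let $\gamma_1=1+b-br$ and $\gamma_2=1+b-2br$. The first case of the next corollary is the rate of~\cite{ABHR}.

\begin{corollary}\label{cor:rates}
Let Assumptions~\ref{a1}--\ref{a5} and~\ref{a7} hold with $\phi(t)=t^r$. Let $p\in[1,2]$, with Assumption~\ref{a6} if $p>1$. Take either $\gamma=\gamma_1$ and $0<r<1$, or $\gamma=\gamma_2$ and $0<r\le1/2$. For $\la=n^{-(1-r)/\gamma}$, all $n$ and all $q\ge1$,
\[
\big(\EE\norm{A(\fz)-A(\fp)}_\mu^{2q}\big)^{1/q}\le C_q\,n^{-1/\gamma},\qquad
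\big(\EE\norm{\fz-\fp}_{(p)}^q\big)^{1/q}\le C_q\,n^{-\frac{2r-pr+p-1}{p\gamma}} .
\]
\end{corollary}

\begin{proof}
Let $X=n^{1/\gamma}(\norm h_\mu^2+2\la\Delta)$. H\"older's inequality gives $\norm f_{(p)}^p\le\norm f_1^{2-p}\norm f_{(2)}^{2p-2}$, hence
\begin{equation}\label{eq:interp}
\norm{\fz-\fp}_{(p)}^p\le CX\,n^{-(2r-pr+p-1)/\gamma}.
\end{equation}
It suffices to bound the moments of $X$. Note that $\Phi(\la)\le(4\la)^{1/(1-r)}=Cn^{-1/\gamma}$. Suppose that~\eqref{eq:range} holds.
\begin{itemize}
\item For $\gamma=\gamma_1$ take $\tau=\la$. Then $v(\tau)\le C_2u^2n^{-1/\gamma}$.
\item For $\gamma=\gamma_2$ define $\tau$ by $C_2u^2\tau^{1-b}=n\la^2=n^{-(1-b)(1-2r)/\gamma}$. Then $\la\le\tau\le1$ and $v(\tau)\le\la^2/\tau=Cu^{2/(1-b)}n^{-1/\gamma}$.
\end{itemize}
In both cases Theorem~\ref{thm:main} gives
\[
\mathbb P\big(X>Cu^{2/(1-b)}\big)\le4e^{-u}\qquad\text{for }u\le u_n:=(n\la^{1+b}/C_2)^{1/2}.
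\]
So the moments of $X$ are bounded outside an event of probability at most $4e^{-u_n}$. Here $u_n$ grows like a power of $n$, since $n\la^{1+b}$ equals $n^{r/\gamma_1}$ or $n^{r(1-b)/\gamma_2}$.

On the other hand, every moment of $X$ grows at most polynomially in $n$. This follows from~\eqref{eq:mom}, \eqref{eq:basic}, $\Ez(h)\ge-\frac1n\sum_i\norm{\ve_i}^2$ and $\norm h_\mu\le\kappa L_A\Delta$. By Cauchy--Schwarz, the exceptional event contributes a bounded amount.
\end{proof}

For $\gamma=\gamma_1$ the proof gives $X\le Cu^2$ with probability $1-\eta$ whenever $C_2u^2\le n^{r/\gamma_1}$. With~\eqref{eq:interp}, these are the high-probability bounds of \cite[Corollaries 4.5 and 4.6]{ABHR}.

\subsection{Arbitrary Confidence Levels}
The rates are now established. Outside the range~\eqref{eq:range}, the $\ell^1$ bound in~\eqref{eq:U} is no longer small. We show that it remains true there, while the prediction bound acquires an extra term. Let $C_3$ be the constant of Lemma~\ref{lem:Z} and $C_4=16L_A^2C_3$.

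\begin{theorem}\label{thm:all}
Let Assumptions~\ref{a1}--\ref{a5} and~\ref{a7} hold, fix any $c_0>0$, and let $0<\la\le1$. Suppose that
\[
C_4(1+\NN(\la))\le n\la\qquad\text{or}\qquad\la^{-b}\le c_0\,n\la .
\]
Put $\delta=u^2/(n\la^{1+b})$. For every $\eta\in(0,1)$, with probability at least $1-\eta$,
\[
2\la\Delta\le\Phi(\la)+C\frac{\la^{-b}}nu^2,\qquad
\norm h_\mu^2\le\Phi(\la)+C\frac{\la^{-b}}nu^2(1+\delta^2),
\]
where $C$ may also depend on $c_0$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main} we may assume $\delta>1/C_2$. Then~\eqref{eq:basic} gives $\Ez(h)+\la\Delta\le C\la\delta$.

Choose a constant $\theta\in(0,1]$ with $C_4\theta(1+\NN(\theta\la))\le n\la$. Under the first hypothesis $\theta=1$ works, and under the second any $\theta$ with $c_0C_4(1+C_\beta)\theta^{1-b}\le1$. Apply Lemma~\ref{lem:Z} with $\tau=\theta\la/u^2$. Since $\NN(\tau)\le u^2\NN(\theta\la)$, we get $Z^2\le C\la\delta$ and $4L_A\sqrt\tau Z\le\la$. With $s^2=\frac1n\sum_i\norm{h(x_i)}^2$,
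\[
\Ez(h)\ge s^2-2Z\big(s+\sqrt\tau\norm h_\HH\big)\ge-Z^2-\tfrac12\la\Delta .
\]
Hence $\Delta\le C\delta$, which is the first bound.

Next apply Lemma~\ref{lem:dev} with $\tau=\la\delta\ge\max\{1/n,\la/C_2\}$. As $1+\norm h_\HH\le C\delta$,
\[
\norm h_\mu^2\le C\la\delta+C\sqrt{\la\delta^3}\,\big(\norm h_\mu+\sqrt{\la\delta^3}\big).
\]
Thus $\norm h_\mu^2\le C\la\delta^3$.
\end{proof}

The second hypothesis holds at $\la_*$ for every $n$, with $c_0=1$. It also follows from~\eqref{eq:tacit}, which in addition makes $\delta$ bounded. So~\eqref{eq:U} holds in every case covered by the original proof.

\section{Lower Convergence Rates and Optimality}\label{sec:lower}

\subsection{Failure of the Asserted Lower Bound}

\begin{corollary}\label{cor:false}
Let $0<r<1/2$, $p\in[1,2]$ and $q\ge1$. Both cases of Corollary~\ref{cor:rates} hold uniformly over $\PP_{r,b}$. In particular,
\[
\inf_{\hat f}\sup_{\rho\in\PP_{r,b}}\big(\EE\norm{\hat f-\fp}_{(p)}^q\big)^{1/q}
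=o\Big(n^{-\frac{2r-pr+p-1}{p(1+b-br)}}\Big),
\]
contrary to \cite[Theorem 5.4 and Corollary 5.8]{ABHR}.
\end{corollary}

\begin{proof}
Fix $f^0\in\DD$ and put $t=\norm{f^0-\fp}_1$. Assumption~\ref{a5} gives $t\le\norm{f^0}_1+(\kappa L_At)^{2r}$. Since $2r<1$, this bounds $t$, so one value of $R$ serves the whole class. Finally, $\gamma_2<\gamma_1$ and $2r-pr+p-1>0$.
\end{proof}

For $r\ge1/2$, Corollary~\ref{cor:rates} is uniform over $\norm{\fp}_1\le R$. The constants in~\cite{ABHR} depend on $\norm{\fp}_1$ as well.

\begin{remark}
The proof of \cite[Theorem 5.3]{ABHR} bounds the approximation-space norms of its test sequences by a quantity that diverges as the packing grows. It therefore gives no common constant in the source condition.

Enlarging the class to allow $\phi(t)=Ct^r$ with arbitrary $C$ does not restore optimality. Let Assumption~\ref{a6} hold and $\dim\YY<\infty$. For $\fp$ with finite support $S$,
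\[
\Gamma(f)\le2\min\Big\{\norm{\fp}_1,\sum_{j\in S}|f_j-(\fp)_j|\Big\}\le C(\fp)\,\norm{A(f)-A(\fp)}_\mu^{2r}.
\]
The enlarged class thus contains, with small Gaussian noise, a finitely supported interior point $f^0$ of $\DD$ and all $f^0+\epsilon e_j$, for some fixed $\epsilon>0$. The Kullback--Leibler divergence between the two sample laws is $O(nw_j^2)$, which tends to $0$ as $j\to\infty$. The minimax $\ell^1$ risk is then at least $\epsilon/2$ for every $n$. Under this reading the $\ell^1$ lower bound holds trivially, and the uniform upper bound fails.
\end{remark}

\subsection{A Matching Lower Bound}
We use two standard facts. The Varshamov--Gilbert bound \cite[Lemma 2.9]{Tsy} gives, for $m\ge8$, a set $\Omega_m\subset\{\pm1\}^m$ of at least $2^{m/8}$ vectors with mutual Hamming distances at least $m/8$. Fano's inequality~\cite{Yu} states that, given $N\ge2$ laws with mutual Kullback--Leibler divergences at most $\mathcal K$, every test errs under one of them with probability at least $1-(\mathcal K+\log2)/\log N$.

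\begin{theorem}\label{thm:lower}
For $0<r<1/2$ and $0<b<1$ there are a kernel, an operator $A$ and constants $M,\Sigma,C_\beta$ such that the class $\PP_{r,b}$, taken without Assumption~\ref{a6}, satisfies
\[
\inf_{\hat f}\sup_{\rho\in\PP_{r,b}}\EE\norm{\hat f-\fp}_1\ge c\,n^{-r/(1+b-2br)}\qquad\text{for all }n .
\]
\end{theorem}

\begin{proof}
\textbf{The model.} Let $\mu$ be uniform on $[0,1]$, $\YY=\RR$, and let the noise be standard Gaussian. Put $\psi_j=\sqrt2\cos(2\pi jx)$, $\tilde\psi_j=\sqrt2\sin(2\pi jx)$ and $\omega_j=j^{-1/(2b)}$. Let $\HH$ have the orthonormal basis $(\omega_j\psi_j,\omega_j\tilde\psi_j)_{j\ge1}$. Assumptions~\ref{a2}, \ref{a3} and~\ref{a7} hold. List as $a_1,a_2,\dots$ the functions
\[
\omega_mm^{-1/2}\sum_{j=1}^ms_j\psi_{m+j},\qquad s\in\Omega_m,\quad m=8,16,32,\dots
\]
Those of level $m$ have $\norm{a_i}_\mu=\omega_m$ and $\norm{a_i}_\HH\le2^{1/(2b)}$. The angle in $L^2(\mu)$ between two distinct $a_i$ has cosine at most $3/4$.

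Let $\DD$ be the union of the rays $\{te_i:t\ge0\}$ and the ball $\norm{f+2e_1}_1\le1$. Set $A(te_i)=ta_i$, and $A(f)=\sum_jf_j\omega_j\tilde\psi_j$ on the ball. This map is injective. It is Lipschitz because it is linear and uniformly bounded on each piece, and $\norm f_1+\norm{f'}_1\le7\norm{f-f'}_1$ for $f,f'$ in different pieces.

\textbf{The source condition.} Fix a level $m$ and define $\epsilon$ by $(2\epsilon)^{1-2r}=(\omega_m/4)^{2r}$. Let $\fp=\epsilon e_i$ with $a_i$ of level $m$, so that $0\le\Gamma\le2\epsilon$. On the ray through $e_i$ we have $\Gamma(f)\le2|f_i-\epsilon|$, and off it $\norm{A(f)-A(\fp)}_\mu\ge\epsilon\omega_m/2$. In both cases $\norm{A(f)-A(\fp)}_\mu\ge\omega_m\Gamma(f)/4$. Therefore
\[
\Gamma(f)\le(2\epsilon)^{1-2r}\Gamma(f)^{2r}\le\norm{A(f)-A(\fp)}_\mu^{2r},
\]
and all these laws belong to $\PP_{r,b}$.

\textbf{Testing.} The solutions of level $m$ are $2\epsilon$ apart in $\ell^1$. Their sample laws have divergences at most $2n\epsilon^2\omega_m^2=Cnm^{-1/(b(1-2r))}$. This is at most $m/32$ for a suitable level $m\ge64$ with $m\asymp n^{b(1-2r)/\gamma_2}$. By Fano's inequality, every estimator has error at least $\epsilon$ with probability at least $1/2$ under one of these laws. Finally, $\epsilon\asymp m^{-r/(b(1-2r))}\asymp n^{-r/\gamma_2}$.
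\end{proof}

\section{Limitations from Examples}\label{sec:examples}
The following examples show that the upper bound of~\cite{ABHR} needs the corrections made above. In each, $\XX\subset\mathbb Z$, $\YY=\RR$ and the kernel is diagonal, so that $\tp$ has the eigenvalues $\mu(x)K(x,x)$. For $j\ge1$ we take $\mu(j)=2^{-j-1}$ and $K(j,j)=1$. The operator $A$ is linear and $\fp=0$, so Assumption~\ref{a5} holds with every $\phi$. The first two models vary with $n$, but their constants stay fixed and $\NN(1)$ stays bounded below.

\begin{example}[The prediction bound needs a restriction on $\eta$]\label{ex:eta}
Let $\mu(0)=1/2$, $K(0,0)=1$, and let the $y_i$ be independent fair signs. Take $r=b=1/4$ and $\la=\la_*=n^{-12/19}$. On $\DD=\ell^1$ define $(Af)(0)=\la f_1$ and $(Af)(j)=f_j$ for $j\ge1$.

With probability $4^{-n}$ every observation equals $(0,1)$. Then $J_\la(f)=(\la f_1-1)^2+\la\norm f_1$ has the minimizer $e_1/(2\la)$, so $\norm h_\mu^2\ge n^{24/19}/16$. For $\eta=4^{-n}/2$, the right side of~\eqref{eq:U} is only $O(n^{22/19})$.
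\end{example}

\begin{example}[The condition $\NN(\la)\le n\la$ needs a constant]
Let the $y_i$ again be fair signs. On the block $\{-n,\dots,-1\}$ put $\mu(x)=1/(2n)$ and $K(x,x)=n^{-1/2}$. Then $\tr\tp^{2/3}\le2$, so Assumption~\ref{a7} holds with $b=2/3$ and $C_\beta=2$. For $\la=n^{-3/4}$ and large $n$,
\[
\NN(\la)\le\tfrac12n^{1/4}+O(\log n)\le n\la .
\]
Let $s^1,\dots,s^{2^n}$ be all sign patterns on the block. On $\DD=\ell^1$ define $Af=10\la\sum_{j\le2^n}f_js^j$ on the block and $(Af)(j)=f_j/n$ for $j\ge1$. Then $L_A\le11$ and $|Af|\le10\la\norm f_1$ pointwise. Hence $J_\la(f)\ge1-20\la\norm f_1$.

The fraction of design points that lie in the block and occur only once tends to $\frac12e^{-1/2}>0.3$ in probability, by its mean and the bounded differences inequality. Let $s^j$ agree with the sign of the sum of the labels at each point of the block. With probability tending to one, $\frac1n\sum_{x_i<0}s^j(x_i)y_i\ge0.3$, and so
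\[
J_\la\Big(\frac{e_j}{40\la}\Big)\le1-\frac{0.3}2+\frac1{16}+\frac1{40}+o(1)=\frac{15}{16}+o(1).
\]
Thus $\la\Delta\ge1/320-o(1)$. With $\phi(t)=\sqrt t$ and $\eta=1/2$, the right side of~\eqref{eq:U} is $O(n^{-1/2})$.
\end{example}

\begin{example}[Norm indices $p<1$]
Keep $\mu,K,r,b,\la$ from Example~\ref{ex:eta}, use standard Gaussian noise, and put $(Af)(j-1)=f_j$. Choose $f^*\in\ell^1\setminus\ell^p$, and let $\DD$ be the union of the segment $[-f^*,f^*]$ and the ball $\norm{f-2e_1}_1\le1$. Assumption~\ref{a6} holds with $w_j^2=2^{-j}$, and $\norm{f^*}_{(p)}=\infty$.

The derivative of the data term at $0$ along $f^*$ has exact order $n^{-1/2}$ by the central limit theorem, whereas $\la=o(n^{-1/2})$. So with probability tending to one, $0$ is not a minimizer. By Corollary~\ref{cor:rates}, with probability tending to one the minimizer is not in the ball either. It is then a nonzero multiple of $f^*$, and its error in $\norm\cdot_{(p)}$ is infinite.
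\end{example}

\section{Discussion}

\paragraph{Role of the parameter $\tau$.}
In~\cite{ABHR} the effective dimension is evaluated at the regularization parameter, as is natural for a squared Hilbert norm penalty. A penalty of degree one absorbs the stochastic term as soon as $\tau\,v(\tau)\le\la^2$. This allows $\tau$ to be much larger than $\la$, and it accounts for the faster rate.

\paragraph{Open points.}
Theorem~\ref{thm:lower} concerns one unfavourable operator. We do not determine the minimax rate under Assumption~\ref{a6}, which may be faster still. Nor do we claim that the factor $1+\delta^2$ in Theorem~\ref{thm:all} is sharp.

\section{Conclusion}
The convergence rates of~\cite{ABHR} follow from one deviation bound for the empirical excess risk and the convexity of that risk on $\HH$. The same argument shows that these rates are not minimax optimal. For $r<1/2$, the best $\ell^1$ exponent guaranteed by Assumptions~\ref{a1}--\ref{a5} and~\ref{a7} is $r/(1+b-2br)$.

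\appendix
\section{A Noise Bound at All Confidence Levels}
Let $\tx=\frac1n\sum_iK_{x_i}K_{x_i}^*$. The proof below uses the splitting and decoupling familiar from the Hanson--Wright inequality~\cite{RV}.

\begin{lemma}\label{lem:Z}
Let Assumptions~\ref{a1}--\ref{a3} hold and $\tau>0$. There is $C_3=C_3(M,\Sigma)$ such that, with probability at least $1-\eta/2$,
\[
Z^2:=\Big\|(\tx+\tau)^{-1/2}\frac1n\sum_iK_{x_i}\ve_i\Big\|_\HH^2\le C_3\,\frac{\NN(\tau)+u^2}n .
\]
\end{lemma}

\begin{proof}
Rescale the noise so that $\EE[\norm{\ve_i}^j\mid x_i]\le j!$ for $j\ge2$. We have $Q:=nZ^2=\inner{\ve,P\ve}$, where the operator $P$ on $\YY^n$ has blocks $P_{ij}=K_{x_i}^*(n\tx+n\tau)^{-1}K_{x_j}$ and satisfies $0\le P\le I$. Put $l_i=\norm{P_{ii}}\le1$ and $\Lambda=\sum_il_i$. Let $k\ge2$ be even. Until the last step we condition on the design and write $|\cdot|_k$ for the conditional $L^k$ norm.

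\textbf{Diagonal terms.} Their sum is at most $Y=\sum_il_i\norm{\ve_i}^2$. For $0<t\le1/(8k)$, the multinomial formula gives
\[
\frac{t^k\,\EE Y^k}{k!}\le\prod_i\Big(1+l_i\sum_{j=1}^k\frac{(2j)!}{j!}t^j\Big)\le e^{4t\Lambda},
\]
because successive terms of the inner sum have ratio at most $1/2$. Taking $t=k/(8k^2+\Lambda)$ gives $|Y|_k\le e^4(8k^2+\Lambda)$.

\textbf{Off-diagonal terms.} Their sum $Y'$ is four times the average of $\sum_{i\in S,j\notin S}\inner{\ve_i,P_{ij}\ve_j}$ over all $S\subset\{1,\dots,n\}$. Let $\ve'$ be an independent copy of $\ve$. Each such sum has the law of the conditional expectation of $\inner{\ve,P\ve'}$ given $(\ve_i)_{i\in S}$ and $(\ve_j')_{j\notin S}$. Hence $|Y'|_k\le4|\inner{\ve,P\ve'}|_k$.

For a unit vector $z\in\YY^n$ we have $\EE e^{\pm\inner{\ve,z}/2}\le\prod_i(1+\norm{z_i}^2/2)\le e^{1/2}$, so $|\inner{\ve,z}|_k\le2k$. Since $P^2\le P$, it follows that $|Y'|_k\le8k|Q|_k^{1/2}$. Together with the diagonal bound, this yields $|Q|_k\le C(\Lambda+k^2)$.

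\textbf{The design.} Let $\Pi$ be the spectral projection of $\tp$ for $[0,\tau]$, let $m$ be the rank of $I-\Pi$, and put $d_i=\norm{\Pi K_{x_i}}_{HS}^2/(n\tau)$. In terms of the eigenvalues $s_j$ of $\tp$,
\[
m+n\,\EE d_1=\sum_j\min\{1,s_j/\tau\}\le2\NN(\tau).
\]
Let $V=\sum_{d_i\le1}K_{x_i}K_{x_i}^*\le n\tx$. The operator $V(V+n\tau)^{-1}$ is bounded above by both $I$ and $V/(n\tau)$. Therefore
\[
\sum_{d_i\le1}l_i\le\tr\big(V(V+n\tau)^{-1}\big)\le m+\sum_{d_i\le1}d_i ,
\]
and so $\Lambda\le m+\sum_i\min\{1,d_i\}$. As $e^t\le1+2t$ on $[0,1]$, independence gives $\EE e^\Lambda\le e^{4\NN(\tau)}$. Hence $(\EE\Lambda^k)^{1/k}\le4\NN(\tau)+k$ and $(\EE Q^k)^{1/k}\le C(\NN(\tau)+k^2)$. Markov's inequality with the even integer $k\in[u,u+2)$ completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ABHR} Abhishake, T.~A. Bubba, T.~Helin and L.~Ratti. Statistical inverse learning and $\ell^1$-regularization. arXiv:2607.07468, 2026.
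\bibitem{BBHR} T.~A. Bubba, M.~Burger, T.~Helin and L.~Ratti. Convex regularization in statistical inverse learning problems. arXiv:2102.09526.
\bibitem{CDV} A.~Caponnetto and E.~De Vito. Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.} 7, 2007.
\bibitem{Gra} M.~Grasmair. Generalized Bregman distances and convergence rates for non-convex regularization methods. \emph{Inverse Problems} 26, 2010.
\bibitem{HM} T.~Hohage and P.~Miller. Optimal convergence rates for sparsity promoting wavelet-regularization in Besov spaces. \emph{Inverse Problems} 35, 2019.
\bibitem{JR} D.~K. Joseph and M.~P. Rajan. Regularization of statistical inverse problems on non-reflexive Banach spaces. arXiv:2608.17533, 2026.
\bibitem{MH} P.~Miller and T.~Hohage. Maximal spaces for approximation rates in $\ell^1$-regularization. \emph{Numer. Math.} 149, 2021.
\bibitem{PS} I.~F. Pinelis and A.~I. Sakhanenko. Remarks on inequalities for large deviation probabilities. \emph{Theory Probab. Appl.} 30, 1986.
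\bibitem{RBM} A.~Rastogi, G.~Blanchard and P.~Math\'e. Convergence analysis of Tikhonov regularization for non-linear statistical inverse learning problems. arXiv:1902.05404.
\bibitem{RV} M.~Rudelson and R.~Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.} 18, 2013.
\bibitem{Tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{vdG} S.~A. van de Geer. High-dimensional generalized linear models and the lasso. \emph{Ann. Statist.} 36, 2008.
\bibitem{WSH} F.~Weidling, B.~Sprung and T.~Hohage. Optimal convergence rates for Tikhonov regularization in Besov spaces. \emph{SIAM J. Numer. Anal.} 58, 2020.
\bibitem{WH} F.~Werner and T.~Hohage. Convergence rates in expectation for Tikhonov-type regularization of inverse problems with Poisson data. \emph{Inverse Problems} 28, 2012.
\bibitem{Yu} B.~Yu. Assouad, Fano, and Le Cam. In \emph{Festschrift for Lucien Le Cam}. Springer, 1997.
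\end{thebibliography}
\end{document}
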